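# About the Oracle Complexity of Minimizing a Strongly Convex Function on an Arbitrary Closed Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization of a strongly convex function with Lipschitz continuous gradient on an arbitrary closed subset of a real Hilbert space. The set is known, and only evaluations of the function and its gradient are counted. We prove that the worst-case number of evaluations is governed by the largest number of well separated solutions that one problem of the class can have. Our upper and lower bounds do not involve the dimension. After an arbitrarily small enlargement of the class, they agree up to a logarithm of the accuracy, a rescaling of the accuracy and a constant factor. The last two depend only on the condition number and on the enlargement. We deduce that an asymptotic form of proximal smoothness is necessary and sufficient for finite complexity. For compact $C^2$ manifolds and sufficiently large condition numbers, we find the exact power of the accuracy between consecutive thresholds given by the principal curvatures.

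*Keywords:* Hilbert space, proximally smooth set, strongly convex function, oracle complexity, global optimization, principal curvatures

*2020 Mathematics Subject Classification:* Primary 90C26, 90C60, 49J52; Secondary 46C05, 68Q25

## 1. Introduction and main notations

Let $A$ be a nonempty closed subset of a real Hilbert space $\mathcal H$. This paper deals with the problem

$$\min_{x\in A} f(x), \tag{1}$$

where $f$ is strongly convex and has a Lipschitz continuous gradient. No regularity of $A$ is assumed.

We write $(p,x)$ for the inner product, $B_r(a)$ for a closed ball, $d_A$ for the distance to $A$ and $P_A$ for the metric projection. Put $\mathcal L_f(\alpha)=\{x\in\mathcal H\mid f(x)\le\alpha\}$ and $f_*=\inf_A f$. Points are *$s$-separated* if their pairwise distances are at least $s$. The set $A$ is *proximally smooth with constant $R$* [9, 17] if $d_A$ is of class $C^1$ on $\{0<d_A<R\}$.

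For $0<\varkappa<L$, let $\mathcal F(\varkappa,L)$ consist of the functions that are strongly convex with constant $\varkappa$ and have an $L$-Lipschitz gradient on the whole of $\mathcal H$. They satisfy

$$\frac{\varkappa}{2}\|x-y\|^2\le f(x)-f(y)-(f'(y),x-y)\le\frac L2\|x-y\|^2. \tag{2}$$

Let $\pi=(\varkappa,L,m)$ with $m>0$. A *problem of class $\pi$* is a pair $(f,x_1)$ such that

$$f\in\mathcal F(\varkappa,L),\qquad x_1\in A,\qquad \|f'\|\le m\ \text{ on }\ \mathcal L_f(f(x_1)).$$

Its *solutions* are the global minimizers in (1). Its *$\varepsilon$-solutions* are the points $a\in A$ with $f(a)\le f_*+\varepsilon$. Our starting point is a theorem of Balashov.

**Proposition 1.1** ([2, Theorem 2.3]). *Let $A$ be proximally smooth with constant $R$ and let $m/\varkappa<R$. Then every problem of class $\pi$ has exactly one solution, and the gradient projection algorithm with a suitable constant step converges to it geometrically.*

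Other sufficient conditions for convergence of this algorithm on nonconvex sets are given in [3, 4]. We ask for which sets, and at what cost, problems of class $\pi$ can be solved globally by any first-order method.

We use the information model of Nemirovsky and Yudin [15]. A method knows $A$, $\pi$, $\varepsilon$ and $x_1$. It adaptively asks an oracle for $f(x)$ and $f'(x)$ at points $x\in\mathcal H$, and then returns a point of $A$. Only oracle calls are counted. Three quantities, possibly infinite, are attached to $A$:

- $T_\pi(\varepsilon)$ is the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every problem of class $\pi$.
- $T^{\rm r}_\pi(\varepsilon)$ is the same number for randomized methods that succeed on each problem with probability at least $2/3$.
- $N_\pi(s)$ is the supremum of those $n$ for which some problem of class $\pi$ has $n$ solutions that are $s$-separated.

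Theorem 2.5 bounds the complexity from both sides in terms of $N$, for every closed set $A$, at the price of a small enlargement of the class. In particular, a uniform bound on the number of solutions already implies that a method with a geometric rate exists. Proposition 1.1 corresponds to $N=1$, and this case characterizes proximal smoothness (Corollary 2.7).

Theorem 3.2 describes geometrically the sets for which the complexity is finite whenever $m/\varkappa<R$. They include sparse vectors and operators of bounded rank, which are not proximally smooth with any constant. Theorem 4.1 treats compact $C^2$ manifolds. If $m/\varkappa$ lies strictly between the $j$-th and the $(j+1)$-st curvature thresholds, $j\ge1$, and $L/\varkappa$ is large enough, the complexity has exact order $\varepsilon^{-j/2}$.

Two lines of earlier work are closest. Basu and Oertel [6] bound the complexity of convex minimization on nonconvex subsets of $\mathbb R^n$ by means of centerpoints and Helly numbers. Nearly matching lower bounds for mixed-integer problems are in [5]. These estimates grow with the dimension. For Lipschitz functions, Bachoc, Cesari and Gerchinovitz [1] characterize certified complexity by packing numbers of almost optimal points. Our lower bound uses the classical device of a hidden local perturbation, as theirs does. Such packing numbers, however, are infinite already for a ball in an infinite-dimensional space.

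Our algorithm follows the scheme of Kelley [14] and Piyavskii [16]; for quadratic cuts see also [8]. It uses the smooth lower model of Drori and Taylor [10] and of Florea and Nesterov [13]. The new step is to count almost optimal points of the models, rather than of $f$, and to turn them simultaneously into exact solutions of one auxiliary problem.

We need three known facts.

**Proposition 1.2** ([9, 17]; see [2, Proposition 1.2]). *The set $A$ is proximally smooth with constant $R$ if and only if $P_A$ is single-valued and continuous on $\{0<d_A<R\}$.*

**Proposition 1.3** ([7, Theorem 18.15]). *A continuous convex function $h$ on $\mathcal H$ has an $L$-Lipschitz gradient if and only if $\frac L2\|\cdot\|^2-h$ is convex. In this case*

$$h(x)\ge h(y)+(h'(y),x-y)+\frac1{2L}\|h'(x)-h'(y)\|^2.$$

**Proposition 1.4** (a case of Stegall's principle [18]). *If $g$ is continuous and strongly convex, there are arbitrarily small vectors $p$ such that $g+(p,\cdot)$ attains its minimum on $A$.*

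Division of $f$ by $\varkappa$ replaces $(\varkappa,L,m,\varepsilon)$ by $(1,L/\varkappa,m/\varkappa,\varepsilon/\varkappa)$ and preserves the solutions. In proofs we therefore take $\varkappa=1$. The *tangent paraboloid* of $f\in\mathcal F(1,L)$ at $y$ is the minorant

$$q(x)=f(y)+(f'(y),x-y)+\tfrac12\|x-y\|^2=c+\tfrac12\|x-z\|^2, \tag{3}$$

where $z=y-f'(y)$ and $c=f(y)-\frac12\|f'(y)\|^2$.

## 2. The number of solutions and the number of oracle calls

Throughout, $\eta\in(0,\frac12]$. The enlarged class is

$$\pi_\eta=\big((1-\eta)\varkappa,\ (1+\eta)L,\ (1+\eta)m\big).$$

**Lemma 2.1.** *Let $f\in\mathcal F(1,L)$, let $\|f'\|\le m$ on $\mathcal L_f(\alpha)$, and let $b\ge0$. Then $\|f'\|^2\le m^2+2Lb$ on $\mathcal L_f(\alpha+b)$.*

**Proof.** Let $f(y)\le\alpha+b$ and $G=\|f'(y)\|>m$. For $0\le t<(G-m)/L$, the gradient at $y_t=y-tf'(y)/G$ has norm greater than $m$. Hence

$$\alpha<f(y_t)\le\alpha+b-Gt+Lt^2/2.$$

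Letting $t\to(G-m)/L$ gives $G^2-m^2\le2Lb$. $\square$

For $w\in\mathcal H$ and $t>0$ define, with $\rho=\|x-w\|$,

$$\psi_{w,t}(x)=\eta\cdot\begin{cases}\rho^2/2-t^2,&\rho\le t,\\ -(2t-\rho)^2/2,&t\le\rho\le2t,\\ 0,&\rho\ge2t.\end{cases}$$

Then $-\eta t^2\le\psi_{w,t}\le0$, and $\psi_{w,t}\ge-\eta t^2/2$ outside $B_t(w)$. The radial derivative is $\eta$-Lipschitz and lies between $0$ and $\eta\min\{\rho,t\}$. Therefore $\psi'_{w,t}$ is $\eta$-Lipschitz and has norm at most $\eta t$.

A finite sum of such functions with disjoint supports also has an $\eta$-Lipschitz gradient. Adding it to a function from $\mathcal F(1,L)$ gives a function from $\mathcal F(1-\eta,L+\eta)$.

The next lemma converts approximate solutions into exact ones.

**Lemma 2.2.** *Let $s,\mu>0$ and $L>1$, and put*

$$\delta=\eta s^2/144,\qquad \pi'=(1-\eta,\ L+\eta,\ \mu+\eta s/6). \tag{4}$$

*Let $g\in\mathcal F(1,L)$ and $v=\inf_Ag$, and suppose that $\|g'\|\le\mu$ on $\mathcal L_g(v+2\delta)$. If $a_1,\dots,a_n\in A$ are $s$-separated and $g(a_i)\le v+\delta$ for all $i$, then $n\le N_{\pi'}(s/2)$.*

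**Proof.** Put $t=s/6$, so that $\eta t^2=4\delta$. Apply Proposition 1.4 to $g+\frac\eta2\|\cdot-a_i\|^2$. We obtain $w_i\in B_{t/2}(a_i)$ such that $g+\frac\eta2\|\cdot-w_i\|^2$ attains its minimum on $A$ at a point $y_i$. Denote this minimum by $v+b_i$. Comparison with $a_i$ gives

$$0\le b_i\le\delta+\eta t^2/8\le2\delta.$$

Define $t_i\in(0,t]$ by $\eta t_i^2=b_i+2\delta$. The points $w_i$ are $5t$-separated, so the balls $B_{2t_i}(w_i)$ are disjoint. Hence

$$\tilde g=g+\sum_{i=1}^n\psi_{w_i,t_i}\in\mathcal F(1-\eta,L+\eta).$$

For $x\in A\cap B_{t_i}(w_i)$ we have

$$\tilde g(x)=g(x)+\tfrac\eta2\|x-w_i\|^2-\eta t_i^2\ge v+b_i-\eta t_i^2=v-2\delta. \tag{5}$$

At the other points of $A$ we have $\tilde g\ge v-\eta t^2/2=v-2\delta$. Moreover,

$$\tfrac\eta2\|y_i-w_i\|^2\le b_i\le\tfrac\eta2t_i^2.$$

So $y_i\in B_{t_i}(w_i)$, and (5) is an equality at $y_i$. Thus all the $y_i$ minimize $\tilde g$ on $A$. Their pairwise distances are at least $s-3t=s/2$.

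Finally, $\mathcal L_{\tilde g}(v-2\delta)\subset\mathcal L_g(v+2\delta)$, and on this set $\|\tilde g'\|\le\mu+\eta t$. Hence $(\tilde g,y_1)$ is a problem of class $\pi'$. $\square$

**Lemma 2.3.** *Keep the notation (4). Let $g_1\le\dots\le g_K$ belong to $\mathcal F(1,L)$, and put $v_k=\inf_Ag_k$. Suppose that $v_K-v_1\le\Delta$ and that $\|g_k'\|\le\mu$ on $\mathcal L_{g_k}(v_k+2\delta)$ for every $k$. If $a_1,\dots,a_K\in A$ are $s$-separated and $g_k(a_k)\le v_k+\delta/2$ for every $k$, then*

$$K\le(1+2\Delta/\delta)\,N_{\pi'}(s/2).$$

**Proof.** Group the indices by the integer part of $2(v_k-v_1)/\delta$. There are at most $1+2\Delta/\delta$ groups. If $l$ is the least index of a group and $k$ is in the same group, then

$$g_l(a_k)\le g_k(a_k)\le v_k+\delta/2\le v_l+\delta.$$

Lemma 2.2, applied to $g_l$, bounds the size of the group. $\square$

Let $L>1$ and let paraboloids $q_i(x)=c_i+\frac12\|x-z_i\|^2$ be given. For $\lambda$ in the standard simplex of $\mathbb R^k$ put $z_\lambda=\sum\lambda_iz_i$. Define the *model*

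$$g_k(x)=\max_\lambda\Big\{\sum_{i=1}^k\lambda_iq_i(x)+\frac1{2(L-1)}\sum_{i=1}^k\lambda_i\|z_i-z_\lambda\|^2\Big\}. \tag{6}$$

Parts (1) and (3) of the following lemma are known [10, 13]. We include the short proof.

**Lemma 2.4.** *The models have the following properties.*

(1) *$g_k\in\mathcal F(1,L)$ and $\max_{i\le k}q_i\le g_k\le g_{k+1}$.*

(2) *$\|g_k'(x)\|^2\le2\big(g_k(x)-\min_{i\le k}c_i\big)$ for all $x$.*

(3) *If $q_1,\dots,q_k$ are tangent paraboloids of $f\in\mathcal F(1,L)$, then $g_k\le f$.*

**Proof.** (1) The inequalities are immediate. The expression in braces equals

$$\tfrac12\|x\|^2-(x,z_\lambda)-\frac{\|z_\lambda\|^2}{2(L-1)}+l(\lambda),$$

where $l$ is linear. Hence $g_k-\frac12\|\cdot\|^2$ is convex and continuous. Also

$$\frac L2\|x\|^2-g_k(x)=\min_\lambda\Big\{\frac{\|(L-1)x+z_\lambda\|^2}{2(L-1)}-l(\lambda)\Big\}$$

is convex, as a partial minimum of a jointly convex function. Now apply Proposition 1.3.

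(2) If $\lambda$ is a maximizer at $x$, then $g_k'(x)=x-z_\lambda$ and $g_k(x)\ge\min_ic_i+\frac12\|x-z_\lambda\|^2$.

(3) The function $h=f-\frac12\|\cdot\|^2$ is convex and has an $(L-1)$-Lipschitz gradient, equal to $-z_i$ at the $i$-th point of tangency. Proposition 1.3 gives

$$f(x)\ge q_i(x)+\frac{\|h'(x)+z_i\|^2}{2(L-1)}.$$

Average with weights $\lambda_i$ and use $\sum\lambda_i\|z_i-p\|^2\ge\sum\lambda_i\|z_i-z_\lambda\|^2$ for $p=-h'(x)$. $\square$

**Theorem 2.5.** *Let $A\subset\mathcal H$ be any nonempty closed set. Let $\pi=(\varkappa,L,m)$, $Q=L/\varkappa$ and $\eta\in(0,\frac12]$.*

(a) *There is an absolute constant $C$ such that, for $0<\varepsilon<m^2/(2\varkappa)$,*

$$T_\pi(\varepsilon)\le C\,\frac{Q}{\eta^2}\log\frac Q\eta\sum_{\substack{j\ge0\\ 2^j\varepsilon<m^2/(2\varkappa)}}N_{\pi_\eta}\Big(\frac16\sqrt{\frac{2^j\eta\varepsilon}{L}}\Big). \tag{7}$$

(b) *For $0<\varepsilon\le\eta m^2/(8L)$,*

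$$T_{\pi_\eta}(\varepsilon)\ge T^{\rm r}_{\pi_\eta}(\varepsilon)\ge\frac23\,N_\pi\Big(6\sqrt{\frac{\varepsilon}{\eta\varkappa}}\Big)-2. \tag{8}$$

**Proof.** (a) Let $\varkappa=1$, and put

$$\alpha=f(x_1),\qquad\beta=\frac{\eta m^2}{8L},\qquad\mu=m\sqrt{1+\eta/2},\qquad\tau=\frac{\eta^2\varepsilon}{2592\,L}.$$

By Lemma 2.1, $\|f'\|\le\mu$ on $\mathcal L_f(\alpha+2\beta)$.

*The algorithm.* Put $y_1=x_1$. At step $k$ we have points $x_1,\dots,x_k\in A$ and the tangent paraboloids $q_1,\dots,q_k$ of $f$ at points $y_1,\dots,y_k$. Form the model (6) and put

$$v_k=\inf_Ag_k,\qquad u_k=\min_{i\le k}f(x_i).$$

If $u_k-v_k\le\varepsilon$, return the best $x_i$. It is an $\varepsilon$-solution, because $v_k\le f_*$. Otherwise choose

$$x_{k+1}\in A\quad\text{with}\quad g_k(x_{k+1})\le v_k+\tau \tag{9}$$

and call the oracle there. If $f(x_{k+1})\le\alpha+2\beta$, put $y_{k+1}=x_{k+1}$. If not, find by bisection a point $y_{k+1}\in[x_1,x_{k+1}]$ with

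$$\alpha+\beta\le f(y_{k+1})\le\alpha+2\beta. \tag{10}$$

In both cases $\|f'(y_{k+1})\|\le\mu$.

*The cost of one step.* We have $q_1(x_{k+1})\le v_k+\tau<\alpha$. So $x_1$ and $x_{k+1}$ lie in $\mathcal L_{q_1}(\alpha)$, which is a ball of radius at most $m$. When bisection is needed, convexity shows that the points satisfying (10) form a subsegment, with smaller values before it and larger values after it. Its length is at least $\beta/\mu$. Thus a step takes at most $2+\log_2(2m\mu/\beta)=O(\log(L/\eta))$ calls.

*The number of steps.* The gap $u_k-v_k$ does not increase, and initially it is at most $m^2/2$. Fix $\Delta=2^j\varepsilon<m^2/2$ and suppose that

$$\Delta<u_k-v_k\le2\Delta\qquad\text{for }k_0\le k\le k_0+K. \tag{11}$$

We apply Lemma 2.3 to the functions $g_k$ and the points $x_{k+1}$, where $k_0\le k<k_0+K$, with

$$s=\frac13\sqrt{\frac{\eta\Delta}L},\qquad\delta=\frac{\eta^2\Delta}{1296\,L}\ge2\tau.$$

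Let us check its hypotheses. First, $v_k<u_{k_0}-\Delta\le v_{k_0}+\Delta$.

Second, $f(y_i)\ge u_k$ for $i\le k$. By (3),

$$c_i\ge u_k-\mu^2/2\ge v_k+2\delta-\mu^2/2.$$

Lemma 2.4(2) now gives $\|g_k'\|\le\mu$ on $\mathcal L_{g_k}(v_k+2\delta)$.

Third, the points are $s$-separated. Let $k_0\le i<k<k_0+K$ and $q=q_{i+1}$. Since $q\le g_k$, formulae (9) and (11) give

$$q(x_{k+1})\le v_{k+1}+\tau<u_{k+1}-\Delta/2\le\min\{f(x_{k+1}),\alpha\}-\Delta/2. \tag{12}$$

If $y_{i+1}=x_{i+1}$, then (2) and (12) yield $\|x_{k+1}-x_{i+1}\|^2\ge\Delta/L\ge s^2$.

Otherwise $y=y_{i+1}$ satisfies (10). Since $f(y)>f(x_1)$, we have $(f'(y),x_{i+1}-y)\ge0$, and so $q(x_{i+1})\ge q(y)$. Let $z$ be the centre of $q$ and $G=\|y-z\|\le\mu$. Then, by (10) and (12),

$$\|x_{i+1}-z\|\ge G,\qquad\|x_{k+1}-z\|^2\le G^2-2\beta-\Delta.$$

Consequently

$$\|x_{k+1}-x_{i+1}\|\ge\frac{2\beta+\Delta}{2\mu}\ge\frac{\sqrt{2\beta\Delta}}{\mu}\ge\sqrt{\frac{\eta\Delta}{5L}}\ge s.$$

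As $s\le m$, we have $\mu+\eta s/6\le(1+\eta)m$. So the class $\pi'$ in (4) is contained in the class $\pi_\eta$, and Lemma 2.3 gives

$$K\le(1+2592\,L/\eta^2)\,N_{\pi_\eta}(s/2).$$

Summation over $j$ proves (7).

(b) Let $\varkappa=1$. Suppose that a problem of class $\pi$ has solutions $a_1,\dots,a_n$ that are $6\sqrt{\varepsilon/\eta}$-separated. Put $t=\sqrt{2\varepsilon/\eta}$, so that the balls $B_{2t}(a_i)$ are disjoint. For $i\ge2$ let $f_i=f+\psi_{a_i,t}$.

We have $f_i(a_1)=f_*$ and $\mathcal L_{f_i}(f_*)\subset\mathcal L_f(f_*+2\varepsilon)$. On this set Lemma 2.1 gives

$$\|f_i'\|\le\sqrt{m^2+4L\varepsilon}+\eta t\le(1+\eta)m.$$

Hence $(f_i,a_1)$ is a problem of class $\pi_\eta$. Its optimal value is $f_*-2\varepsilon$, so all its $\varepsilon$-solutions lie in $B_{2t}(a_i)$.

Take a method that makes at most $T$ calls, fix its random choices, and run it on $(f,a_1)$. Its queries and its output meet at most $T+1$ of the balls. For every other $i\ge2$, the run on $(f_i,a_1)$ is identical and fails. Averaging over the random choices, we see that the required success probability forces $\frac23(n-1)\le T+1$. $\square$

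Since $N$ is nonincreasing in $s$, substitution in (7) and (8) gives the following.

**Corollary 2.6.** *If $N_{\pi_\eta}$ is bounded, then $T_\pi(\varepsilon)=O(\log\frac1\varepsilon)$. For $d>0$, as $s\to0$ and $\varepsilon\to0$,*

$$N_{\pi_\eta}(s)=O(s^{-d})\ \Longrightarrow\ T_\pi(\varepsilon)=O(\varepsilon^{-d/2}),$$

$$N_\pi(s)=\Omega(s^{-d})\ \Longrightarrow\ T^{\rm r}_{\pi_\eta}(\varepsilon)=\Omega(\varepsilon^{-d/2}).$$

We also obtain a converse of Proposition 1.1, in which existence of solutions is not assumed.

**Corollary 2.7.** *The set $A$ is proximally smooth with constant $R$ if and only if no problem with $m/\varkappa<R$ has two different solutions.*

**Proof.** Necessity is Proposition 1.1. For sufficiency, let $0<d=d_A(z)<R$ and fix $\eta$ with $d<(1-\eta)R$. Apply Lemma 2.2 to $g=\frac12\|\cdot-z\|^2$, with $L=2$ and $\mu=\sqrt{d^2+4\delta}$. For small $s$, the ratio $m/\varkappa$ of the class $\pi'$ is below $R$. Hence the set $\{a\in A\mid\|a-z\|^2\le d^2+2\delta\}$ has diameter at most $s$.

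So every minimizing sequence for $d_A(z)$ converges, and $P_Az$ is a singleton. If $z_n\to z$, then $P_Az_n$ is such a sequence. Thus $P_A$ is continuous at $z$, and Proposition 1.2 applies. $\square$

**Remark 2.8.** For $k=1$, step (9) is an approximate gradient projection step of length $1/\varkappa$. Later steps minimize an explicit function on $A$, which may be computationally hard. Theorem 2.5 makes no claim about this cost.

**Remark 2.9.** A power of $Q$ and the summation in (7) are both needed. For $A=\mathcal H$ of infinite dimension we have $N=1$, while the complexity has order $\sqrt Q\log\frac1\varepsilon$ for $Q\ge2$ and $\varepsilon\to0$ [10, 15]. We do not know whether $Q$ can be replaced by $\sqrt Q$ in (7).

## 3. Asymptotically proximally smooth sets

For a finitely supported probability measure $\nu$ on $A$ put

$$w_\nu=\int a\,d\nu,\qquad\sigma_\nu^2=\int\|a-w_\nu\|^2d\nu,\qquad\gamma_\nu^2=\sup_{\|e\|=1}\int(a-w_\nu,e)^2d\nu.$$

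Let $\phi_r(\sigma)=r-\sqrt{r^2-\sigma^2}$ for $0\le\sigma\le r$.

We call $A$ *asymptotically proximally smooth with constant $R\in(0,\infty]$* if for all $r\in(0,R)$ and $\theta>0$ there is $\gamma>0$ such that

$$\sigma_\nu\le r,\quad\gamma_\nu\le\gamma\quad\Longrightarrow\quad d_A(w_\nu)\le\phi_r(\sigma_\nu)+\theta. \tag{13}$$

For a uniform measure on two points and $\theta=0$, the inequality in (13) is the familiar midpoint estimate for proximally smooth, or weakly convex, sets (cf. [19]). Here it is required only for measures whose variance is small in every single direction.

**Lemma 3.1.** *Let $\nu$ be supported on solutions of a problem of class $(1,L,m)$. Then all solutions lie in a ball of radius $m$, $\sigma_\nu\le m$, and $d_A(w_\nu)\ge\phi_m(\sigma_\nu)$.*

**Proof.** Let $a\in A$. Since $f(w_\nu)\le f_*\le f(a)$, there is $y\in[w_\nu,a]$ with $f(y)=f_*$. Put $z=y-f'(y)$ and $G=\|f'(y)\|\le m$. By (3), all solutions lie in $B_G(z)$. Integration gives $\|w_\nu-z\|^2+\sigma_\nu^2\le G^2$. Therefore

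$$\|a-w_\nu\|\ge\|y-w_\nu\|\ge\phi_G(\sigma_\nu)\ge\phi_m(\sigma_\nu).\qquad\square$$

**Theorem 3.2.** *For a nonempty closed set $A\subset\mathcal H$ and $R\in(0,\infty]$, the following are equivalent.*

(1) *$A$ is asymptotically proximally smooth with constant $R$.*

(2) *$N_\pi(s)<\infty$ for all $s>0$ and all $\pi$ with $m/\varkappa<R$.*

(3) *$T_\pi(\varepsilon)<\infty$ for all $\varepsilon>0$ and all $\pi$ with $m/\varkappa<R$.*

(4) *$T^{\rm r}_\pi(\varepsilon)<\infty$ for all $\varepsilon>0$ and all $\pi$ with $m/\varkappa<R$.*

*Under these conditions, every problem with $m/\varkappa<R$ has a nonempty compact set of solutions.*

**Proof.** The inequality $m/\varkappa<R$ persists for $\pi_\eta$ when $\eta$ is small. So (2), (3) and (4) are equivalent by Theorem 2.5.

(1) ⇒ (2). Let $\varkappa=1$ and $m<r<R$. Put $\theta=\frac{s^2}{16}\big(\frac1m-\frac1r\big)$ and take $\gamma$ from (13). Suppose that some problem has $s$-separated solutions $a_1,\dots,a_n$ with $n\ge2\exp(2m^2/\gamma^2)$.

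We use Gaussian weights to make the covariance small; a related idea appears in [11]. Let $w$ maximize

$$Z(x)=\sum_i\exp\Big(-\frac{\|a_i-x\|^2}{2\gamma^2}\Big)$$

on the affine hull of the $a_i$. Give $a_i$ a mass $\nu_i$ proportional to the $i$-th term of $Z(w)$. The first-order condition at the maximum says that $w=w_\nu$. The second-order condition says that $\gamma_\nu\le\gamma$.

Since $\|a_i-w\|\le2m$, every mass is at most $\exp(2m^2/\gamma^2)/n\le\frac12$. Hence

$$\sigma_\nu^2=\frac12\sum_{i,j}\nu_i\nu_j\|a_i-a_j\|^2\ge\frac{s^2}4.$$

The derivative of $\phi_m(\sigma)-\phi_r(\sigma)$ with respect to $\sigma^2$ is at least $\frac12\big(\frac1m-\frac1r\big)$. By Lemma 3.1,

$$d_A(w)\ge\phi_m(\sigma_\nu)\ge\phi_r(\sigma_\nu)+2\theta.$$

This contradicts (13). Thus

$$N_\pi(s)\le2\exp(2m^2/\gamma^2). \tag{14}$$

(2) ⇒ (1). Suppose that, for some $r<R$ and $\theta>0$, condition (13) fails for every $\gamma$. Decreasing $\theta$, we may assume that $r+\theta<R$. Put

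$$s=\theta/2,\qquad\mu=r+\theta/2,\qquad L=1+3r/\theta.$$

Choose $\eta$ so small that $r+\theta<(1-\eta)R$ and that the number $\delta$ in (4) is at most $r\theta/12$. The ratio $m/\varkappa$ of the class $\pi'$ in (4) is then below $R$.

Fix any integer $K\ge1$ and take $\nu$ violating (13) with $\gamma=\theta/(6\sqrt K)$. Write $w=w_\nu$ and $\rho=\sqrt{r^2-\sigma_\nu^2}$. Then $d_A(w)+\rho>r+\theta$, and in particular $w\notin A$.

Start with any $a_0\in A$. For $k=1,\dots,K$ define

$$e_k=\frac{a_{k-1}-w}{\|a_{k-1}-w\|},\qquad z_k=w-\rho e_k,\qquad q_k=\tfrac12\|\cdot-z_k\|^2.$$

Form $g_k$ by (6), put $v_k=\inf_Ag_k\ge0$, and choose $a_k\in A$ with $g_k(a_k)\le v_k+\delta/2$.

All the $z_i$ lie in $B_\rho(w)$. Hence

$$g_k(a)\le\frac12\|a-w\|^2+\frac{\rho^2}2+\rho\max_{i\le k}(a-w,e_i)+\frac{\rho^2}{2(L-1)}.$$

The $\nu$-integral of the maximum is at most $\sqrt K\gamma=\theta/6$. It follows that $v_k\le r^2/2+r\theta/3$, and so

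$$v_k+2\delta\le\mu^2/2.$$

By Lemma 2.4(2), $\|g_k'\|\le\mu$ on $\mathcal L_{g_k}(v_k+2\delta)$.

For $i<k$ we have $q_{i+1}(a_k)\le g_k(a_k)\le\mu^2/2$, that is, $\|a_k-z_{i+1}\|\le\mu$. On the other hand,

$$\|a_i-z_{i+1}\|=\|a_i-w\|+\rho>\mu+s.$$

So $a_1,\dots,a_K$ are $s$-separated, and Lemma 2.3 gives $K\le(1+\mu^2/\delta)N_{\pi'}(s/2)$. The right-hand side does not depend on $K$. Thus $N_{\pi'}(s/2)=\infty$, contrary to (2).

Finally, assume (2) and take a problem with $\varkappa=1$ and $m<R$. Apply Lemma 2.2 to $f$ with $\mu^2=m^2+4L\delta$, as Lemma 2.1 permits. For small $\eta$ and $s$, the $\delta$-solutions contain no infinite $s$-separated set. Hence every minimizing sequence is totally bounded, which proves the last assertion. $\square$

In finite dimension every closed set satisfies (13), because $\sigma_\nu^2\le\gamma_\nu^2\dim\mathcal H$. In infinite dimension, the unit sphere has best constant $R=1$: take the uniform measure on $\pm e_1,\dots,\pm e_n$ with orthonormal $e_i$. The next two sets have $R=\infty$, although their metric projections are multivalued arbitrarily close to the origin.

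**Example 3.3 (bounded rank).** Let $A$ consist of the operators of rank at most $\ell\ge1$ in the space of Hilbert–Schmidt operators on $l_2$. Let $\xi_1\ge\xi_2\ge\dots$ be the singular values of $W=w_\nu$.

Compression to the first $\ell+1$ left and right singular vectors of $W$ is an orthogonal projection $\Pi$ of rank $(\ell+1)^2$. It maps $A$ into $A$. Hence $\|\Pi(X-W)\|\ge\xi_{\ell+1}$ for $X\in A$, and integration gives $\xi_{\ell+1}\le(\ell+1)\gamma_\nu$.

Let $X,X'$ be independent with law $\nu$, and let $\|\cdot\|_1$ be the nuclear norm. Then

$$\sum_{i>\ell}\xi_i\le\mathbb E\|W-X'\|_1\le\mathbb E\|X-X'\|_1\le\sqrt{2\ell}\;\mathbb E\|X-X'\|\le2\sqrt\ell\,\sigma_\nu.$$

Thus $d_A(W)^2=\sum_{i>\ell}\xi_i^2\le2\sqrt\ell(\ell+1)\gamma_\nu\sigma_\nu$, and (13) holds for every $r$. The same estimate holds for finite matrices. By (7) and (14), for every $\pi$ and $\varepsilon$, the complexity under a rank constraint is bounded independently of the size of the matrices.

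**Example 3.4 (sparse vectors).** Let $A\subset l_2$ consist of the vectors with at most $\ell\ge1$ nonzero coordinates. We claim that, for every fixed $\pi$, both $T_\pi(\varepsilon)$ and $T_\pi^{\rm r}(\varepsilon)$ have exact order $\varepsilon^{-\ell}$. Every class is the enlargement of a smaller one. By Corollary 2.6, it therefore suffices to show that $N_\pi(s)$ has order $s^{-2\ell}$ for every $\pi$. Let $\varkappa=1$.

For the lower estimate, let $z$ have $n=\ell+\lfloor m^2/s^2\rfloor$ coordinates equal to $s$ and all others zero. Then $d_A(z)\le m$, and $\frac12\|\cdot-z\|^2$ has $\binom n\ell$ minimizers on $A$, which are $s$-separated.

For the upper estimate, take $s$-separated solutions and enclose the support of each in a set of $\ell$ indices. These sets are distinct, by strict convexity. Suppose that $p\ge2$ of them form a sunflower, that is, all their pairwise intersections equal the same set $J$. Let $\nu$ be uniform on the corresponding solutions, so that $\sigma_\nu^2\ge s^2/4$.

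The parts of these solutions outside $J$ are orthogonal. Their mean $w'$ therefore satisfies $(p-1)\|w'\|^2\le\sigma_\nu^2$. Since $w_\nu-w'\in A$, Lemma 3.1 gives

$$\frac{\sigma_\nu^2}{2m}\le d_A(w_\nu)\le\frac{\sigma_\nu}{\sqrt{p-1}}.$$

Hence $p-1\le16m^2/s^2$. By the Erdős–Rado lemma [12], any family of more than $\ell!\,(p-1)^\ell$ sets of size $\ell$ contains a sunflower with $p$ members. So $N_\pi(s)\le\ell!\,(1+16m^2/s^2)^\ell$.

## 4. Smooth manifolds

In this section $\mathcal H$ is finite-dimensional, and $A$ is a compact $C^2$ submanifold without boundary, of dimension $d\ge1$. For $a\in A$ and a unit normal $p$ at $a$, let $S_{a,p}$ be the second fundamental form composed with the projection onto the tangent space. It depends continuously on $(a,p)$, and

$$2(p,b-a)=S_{a,p}(b-a)+o(\|b-a\|^2),\qquad b\in A, \tag{15}$$

uniformly in $(a,p)$. Let $k_1(a,p)\ge\dots\ge k_d(a,p)$ be the principal curvatures. Define

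$$\frac1{R_j}=\max_{a,p}k_j(a,p)\quad(1\le j\le d),\qquad R_{d+1}=\infty.$$

These maxima are positive, as one sees at a point of $A$ farthest from the origin. Thus $0<R_1\le\dots\le R_d<\infty$.

**Theorem 4.1.** *Let $A$ be as above and $1\le j\le d$. The following estimates hold as $\varepsilon\to0$, with constants depending on $A$ and $\pi$.*

(a) *If $m/\varkappa<R_1$, then $T_\pi(\varepsilon)=O(\log\frac1\varepsilon)$.*

(b) *If $m/\varkappa<R_{j+1}$, then $T_\pi(\varepsilon)=O(\varepsilon^{-j/2})$.*

(c) *If $m/\varkappa>R_j$, and $L/\varkappa$ exceeds a number depending only on $A$ and $m/\varkappa$, then $T^{\rm r}_\pi(\varepsilon)=\Omega(\varepsilon^{-j/2})$.*

**Proof.** (a), (b). We allow $j=0$. By Corollary 2.6, it suffices to prove that $N_\pi(s)=O(s^{-j})$ whenever $\varkappa=1$ and $m<R_{j+1}$.

Consider a problem with more than one solution. At each solution $a$ the gradient is nonzero, and $p(a)=-f'(a)/\|f'(a)\|$ is a unit normal. By (2), any two solutions satisfy

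$$2(p(a),b-a)\ge\|b-a\|^2/m. \tag{16}$$

Put $2c=1/m-1/R_{j+1}>0$. Fix a point $(a_0,p_0)$ of the unit normal bundle, and let $E$ be spanned by its first $j$ principal directions. Then

$$S_{a_0,p_0}(h)\le\frac{\|P_Eh\|^2}{R_1}+\frac{\|h\|^2}{R_{j+1}}.$$

By (15) and continuity, $(a_0,p_0)$ has a neighbourhood $V$, independent of $f$, such that

$$2(p,b-a)\le\frac{\|P_E(b-a)\|^2}{R_1}+\Big(\frac1{R_{j+1}}+c\Big)\|b-a\|^2$$

for all $(a,p),(b,p')\in V$. Together with (16), this gives

$$\|P_E(b-a)\|^2\ge cR_1\|b-a\|^2$$

for solutions with $(a,p(a)),(b,p(b))\in V$. If such solutions are $s$-separated, their projections are $s\sqrt{cR_1}$-separated in a bounded subset of the $j$-dimensional space $E$. Their number is therefore $O(s^{-j})$. Finitely many neighbourhoods $V$ cover the unit normal bundle, and the estimate follows.

(c) We show that for each $m>R_j$ there is $L_1$ such that some problem of class $(1,L_1,m)$ has a $j$-dimensional disc of solutions. Then $N_{(1,L_1,m)}(s)=\Omega(s^{-j})$. Assertion (c) follows by using this with a slightly smaller $m$, rescaling, and applying Corollary 2.6.

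Choose $r\in(R_j,m)$ and $(a,p)$ with $k_j(a,p)=1/R_j$. Move $a$ to the origin. Near the origin, $A$ is a graph $y=\varphi(u)$ over its tangent space, with $\varphi(0)=0$ and $\varphi'(0)=0$. Write $u=u'+u''$, where $u'$ is the component along the first $j$ principal directions. Put

$$F(u,y)=-r\,(p,y-\varphi(u))+M\|y-\varphi(u)\|^2+M\|u''\|^2.$$

Then $F(0)=0$ and $F'(0)=-rp$, and on the graph $F=M\|u''\|^2$. The Hessian form at the origin is

$$rS_{a,p}(u)+2M\|y\|^2+2M\|u''\|^2.$$

Since $r/R_j>1$, all its eigenvalues exceed $1$ when $M$ is large. Fix such an $M$.

Let $F_2$ be the Taylor polynomial of $F$ of degree two. Let $\chi$ be a smooth compactly supported function equal to $1$ on $B_1(0)$. As $\rho\to0$, the Hessian of

$$\tilde F(x)=F_2(x)+\chi(x/\rho)\big(F(x)-F_2(x)\big)$$

tends to $F''(0)$ uniformly on $\mathcal H$. Fix $\rho$ so small that $\tilde F\in\mathcal F(1,L_0)$ for some $L_0$ and that $A\cap B_\rho(0)$ lies in the graph. For $D>0$ put

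$$f(x)=\tilde F(x)+\frac D2\max\{\|x\|-D^{-2},0\}^2.$$

Then $f\in\mathcal F(1,L_0+D)$. By convexity, $\tilde F(x)\ge-r\|x\|$. Hence $\mathcal L_f(0)\subset B_\rho(0)$ for large $D$, and

$$\min_{\mathcal H}f\ge-\frac r{D^2}-\frac{r^2}{2D}.$$

For large $D$ it follows that $f\ge0$ on $A$. Equality holds at the points of the graph with $u''=0$ and $\|x\|\le D^{-2}$, and these points contain a $j$-dimensional disc.

Finally, on $\mathcal L_f(0)$ Proposition 1.3 gives

$$\|f'\|^2\le2(L_0+D)\big(f-\min_{\mathcal H}f\big)\le(L_0+D)\Big(\frac{2r}{D^2}+\frac{r^2}D\Big).$$

The right-hand side tends to $r^2<m^2$ as $D\to\infty$. So for large $D$ the pair $(f,0)$ is a problem of class $(1,L_0+D,m)$. $\square$

**Remark 4.2.** Any constant of proximal smoothness of $A$ is at most $R_1$, and the best one can be much smaller, as for two concentric circles with close radii. Thus part (a) gives a geometric rate also in cases where uniqueness fails.

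**Remark 4.3.** For the product of $d$ unit circles in $\mathbb R^{2d}$, the principal curvatures are the coordinates of the unit normal in the basis of inward normals to the circles. Hence $R_j=\sqrt j$. Proposition 1.1 covers $m/\varkappa<1$. For $\sqrt j<m/\varkappa<\sqrt{j+1}$, $1\le j\le d$, and large $L/\varkappa$, the complexity has exact order $\varepsilon^{-j/2}$, for deterministic and randomized methods alike.
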